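# On the existence of the bias in beta regression models with dispersion covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we ask whether the biases corrected by Simas, Barreto-Souza and Rocha (2010) exist. We consider the linear beta regression model with dispersion covariates, under the logit and log links. Under a nearly necessary condition on the design, the maximum likelihood estimators of the coefficients have moments of all orders. The fitted precisions, in contrast, can have power tails. We enclose their tail exponent between two optimization problems that differ only in the treatment of ties. We then obtain a closed formula, which is a minimum over hyperplanes through the design points. When the true shape parameters are not too small, the formula is exact for constant precision, for one dispersion covariate under mild conditions, and for generic replicated designs and large random designs in any dimension. In the standard application to Prater's data, ten of the 32 fitted precisions have infinite mean squared error, whatever the true parameter. After the analytical bias correction, at least five still do.

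## 1 Introduction

Beta regression is the usual model for rates and proportions. Ferrari and Cribari-Neto (2004) formulated it with a constant precision, and Ospina et al. (2006) computed the second order biases of the maximum likelihood estimators (MLEs). Simas et al. (2010) let the precision depend on covariates and corrected the fitted precisions $\hat\phi_i$ as well as the coefficients. Bias adjustments for these models were developed further by Kosmidis and Firth (2010) and implemented by Grün et al. (2012).

This work rests on the expansion of Cox and Snell (1968), which gives a finite answer whether or not the estimator has a mean. There is reason to ask whether $\hat\phi_i$ has one. In an experiment of Simas et al. (2010) with $n=20$, the MLE of a precision equal to $24.754$ has a simulated mean squared error (MSE) above $9\times10^5$.

The existence of the MLE itself is well understood in logistic and other generalized linear models (Albert and Anderson, 1984; Correia et al., 2019). Crisp and Burridge (1994) observed that heteroscedastic regression likelihoods can be unbounded. Hahn (2023) studies existence in a beta model that admits zeros and ones, assuming that the ordinary beta regression MLE exists.

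The existence of moments is a classical subject in econometrics. Sargan (1974) discussed when formal expansions approximate true moments, and Kinal (1980) found which moments of $k$-class estimators are finite. Closer to our problem, the MLE of the shape of a gamma sample has only finitely many moments (Bowman and Shenton, 1988). We know of no corresponding result for a precision that depends on covariates.

Our aim is to determine the tail exponent of $\hat\phi_i$ at a fixed sample size. A count of degrees of freedom suggests $(n-k)/2$, where $k$ is the number of mean coefficients. With dispersion covariates the exponent can be far smaller. For example, fit straight lines to both predictors at ten equally spaced points. The count suggests $4$, but the exponent at the end points is at most $5/6$, so the bias is infinite.

The method is to rescale the data and the parameters logarithmically and apply the covering argument of large deviation theory (Dembo and Zeitouni, 1998). We also use the greedy algorithm for matroids (Edmonds, 1971). The idea of recording orders of magnitude through circuits comes from the study of tropical linear spaces (Ardila and Klivans, 2006).

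The paper is organized as follows. Section 2 presents the model. Section 3 deals with the MLEs of the coefficients, and Section 4 gives the main results, on the fitted precisions. Section 5 works out special cases. Section 6 evaluates the formula for equally spaced designs, Section 7 treats Prater's data, and Section 8 concludes. The longer proofs are in the Appendix.

## 2 The model

Let $y_1,\dots,y_n$ be independent, where $y_i$ is beta distributed with shape parameters $\mu_i\phi_i$ and $(1-\mu_i)\phi_i$, and

$$\operatorname{logit}\mu_i=\eta_i=x_i^T\beta,\qquad \log\phi_i=w_i=z_i^T\theta .$$

The $n\times k$ matrix $X$ with rows $x_i^T$ has rank $k<n$. The $n\times h$ matrix $Z$ with rows $z_i^T$ has rank $h$, and its first column consists of ones. We write $\iota=(1,0,\dots,0)^T\in\mathbb R^h$.

The vector $\zeta=(\beta,\theta)$ is a free argument, and primes carry over, so that $w'=Z\theta'$. The true shape parameters of $y_i$ are denoted by $p_i,q_i$, and $\gamma$ is the smallest of these $2n$ numbers. The letter $K$ denotes positive constants that do not depend on the data or on the free argument $\zeta$. We put $r^\pm=\max(\pm r,0)$.

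The MLE $\hat\zeta$ is any measurable choice of a global maximizer of the likelihood. For $z\in\mathbb R^h$ with first coordinate $1$, let $\hat\phi(z)=\exp(z^T\hat\theta)$. We say that $\hat\phi(z)$ has *tail index* $\alpha$ if

$$P\{\hat\phi(z)>T\}=T^{-\alpha+o(1)},\qquad T\to\infty .$$

Its positive moments are then finite below order $\alpha$ and infinite above it.

We work with $t_i=\operatorname{logit}y_i$. The true density of $t$ lies between two constant multiples of $e^{-\Lambda(t)}$, where $\Lambda(t)=\sum_i(p_it_i^-+q_it_i^+)$. Let $\rho(r)=\min(r,r/2)$ and

$$L(\zeta)=\sum_i\rho(w_i-|\eta_i|),\qquad L_0(\theta)=\sum_i\rho(w_i),\qquad u_i(t,\zeta)=w_i-\operatorname{dist}(0,[t_i,\eta_i]),$$

where $[t_i,\eta_i]$ is the segment joining the two points. These functions are Lipschitz and positively homogeneous, and $L(\zeta)\le L_0(\theta)$.

**Lemma 1.** *The log-likelihood $\ell$ based on $t$ satisfies $|\ell(\zeta)-L(\zeta)+\sum_i\Delta_i|\le K$, where the terms $\Delta_i=\Delta_i(t,\zeta)$ obey*

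$$\frac{e^{u_i}}{8e}\min\{1,(t_i-\eta_i)^2\}\le\Delta_i\le\frac{e^{u_i}}2(t_i-\eta_i)^2. \tag{1}$$

The proof is in Appendix A.1.

A set $S$ of observations is *independent* if the rows $x_i$, $i\in S$, are linearly independent. Let $\nu(S)$ be $|S|$ minus the rank of these rows. A *circuit* is a minimal dependent set. Each circuit $C$ is the support of a vector $\lambda_C$ with $\lambda_C^TX=0$ and $\|\lambda_C\|_1=1$. Thus, for every $\beta$,

$$|\lambda_C^Tt|\le\max_{i\in C}|t_i-\eta_i|. \tag{2}$$

Given $u\in\mathbb R^n$, scan the observations by decreasing $u_i$, breaking ties in a fixed way. Call $i$ *redundant* if $x_i$ is in the span of the earlier rows, and let $D(u)$ be the set of redundant indices. Define

$$A(u)=\frac12\sum_{i\in D(u)}u_i^+=\frac12\int_0^\infty\nu\{i:u_i>r\}\,dr=\frac12\min_B\sum_{i\notin B}u_i^+, \tag{3}$$

where $B$ runs over the independent sets of size $k$. The complement of $D(u)$ is one such set. The equalities hold because a level set $S$ of $u$ contains exactly $\nu(S)$ redundant indices, and at least $\nu(S)$ indices outside any $B$.

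## 3 Existence and moments of the MLEs of $\beta$ and $\theta$

We need the following condition on the design.

**(E)** $L_0(\theta)<0$ for every $\theta\ne0$ such that $\{i:w_i>0\}$ is independent.

Let $R=1+\|t\|_1+\max_C(-\log|\lambda_C^Tt|)^+$. Each $t_i$ has exponential tails and each $\lambda_C^Tt$ has a bounded density. Hence $P(R>r)\le Ke^{-r/K}$.

**Proposition 1.** *(a) If $L_0(\theta)>0$ for some $\theta$ with $\{i:w_i>0\}$ independent, the likelihood is unbounded for every sample.*

*(b) Under (E), the MLE exists whenever $R<\infty$, and*

$$\|\hat\zeta\|\le KR,\qquad \sum_i\Delta_i(t,\hat\zeta)\le KR. \tag{4}$$

*In particular, $\hat\beta$ and $\hat\theta$ exist almost surely and have moments of all orders.*

*Proof.* (a) Choose $\beta$ with $\eta_i=t_i$ whenever $w_i>0$. By Lemma 1, $\ell(\beta,s\theta)=sL_0(\theta)+O(1)$ as $s\to\infty$.

(b) Put $\Psi(\zeta)=\max\{-L(\zeta),\max_C\min_{i\in C}w_i\}$. If $\Psi(\zeta)\le0$, then $\{i:w_i>0\}$ is independent and $L_0(\theta)\ge L(\zeta)\ge0$. Condition (E) gives $\theta=0$, and then $L(\zeta)\ge0$ gives $\beta=0$. By continuity and homogeneity, $\Psi(\zeta)\ge\|\zeta\|/K$.

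Suppose that $\ell(\zeta)\ge\ell(0)$. Direct evaluation gives $\ell(0)\ge-KR$. By Lemma 1, $-L(\zeta)\le KR$ and $\sum_i\Delta_i\le K(\|\zeta\|+R)$.

By (2), every circuit contains an $i$ with $|t_i-\eta_i|\ge e^{-R}$. Since $u_i\ge w_i-R$, inequality (1) gives $w_i\le3R+\log\{K(\|\zeta\|+R)\}$ for this $i$. Therefore $\Psi(\zeta)\le KR+\log(\|\zeta\|+R)$, and so $\|\zeta\|\le KR$. The set $\{\ell\ge\ell(0)\}$ is thus compact, and (4) holds on it. ∎

From now on we assume (E).

## 4 Tails and moments of the MLE of $\phi$

Consider a rare sample for which $t\approx s\tau$ and $\hat\zeta\approx s\zeta$, with $s$ large. By (1), the residual of an observation with $u_i(\tau,\zeta)>0$ must be exponentially small. This motivates the following definitions.

A *configuration* is a pair $(\tau,\zeta)\in\mathbb R^n\times\mathbb R^{k+h}$ such that $\eta_i=\tau_i$ whenever $u_i=u_i(\tau,\zeta)>0$. Its *cost* is

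$$J(\tau,\zeta)=\Lambda(\tau)+A(u).$$

A *rival* of $(\tau,\zeta)$ is a vector $\zeta'$ such that $(\tau,\zeta')$ is a configuration and $u'=u(\tau,\zeta')$ satisfies

$$\min_{i\in C}u_i'\le\min_{i\in C}u_i^+\quad\text{for every circuit }C. \tag{5}$$

Both $0$ and $\zeta$ are rivals. The configuration is *stable* if no rival has $L(\zeta')>L(\zeta)$. With $\inf\emptyset=\infty$, let

$$\underline\alpha(z)=\inf\{J(\tau,\zeta):\ (\tau,\zeta)\text{ is stable and }z^T\theta\ge1\},$$

$$\overline\alpha(z)=\inf\{J(\tau,\zeta):\ \text{every rival with }L(\zeta')\ge L(\zeta)\text{ has }z^T\theta'\ge1\}.$$

A configuration admitted in the first infimum is also admitted in the second, unless a rival with $z^T\theta'<1$ ties with it exactly.

**Theorem 1.** *For every true parameter, as $T\to\infty$,*

$$-\overline\alpha(z)\le\liminf\frac{\log P\{\hat\phi(z)>T\}}{\log T}\le\limsup\frac{\log P\{\hat\phi(z)>T\}}{\log T}\le-\underline\alpha(z).$$

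The proof is in Appendix A.2.

We now reduce these problems to a formula. Since $w_i\le u_i+|\tau_i|$, equation (3) shows that every configuration satisfies

$$J(\tau,\zeta)\ge A(Z\theta)+(\gamma-\tfrac12)\|\tau\|_1. \tag{6}$$

Given $\theta$, let $\sigma_i=1/2$ if $w_i>0$ and $\sigma_i=1$ otherwise. Define the weighted centroid

$$m(\theta)=\sum_i\sigma_iz_i\Big/\sum_i\sigma_i .$$

We use three terms.

- $\theta$ is *balanced* if $m(\theta)$ lies in the convex hull of $\{z_i:w_i\ge0\}$.
- $\theta\neq0$ is a *cut* if the $z_i$ with $w_i=0$ span a space of dimension $h-1$. Up to positive multiples, cuts are the finitely many oriented hyperplanes spanned by design points.
- $\theta$ is *rigid* if $\theta'=\theta$ is the only solution of

$$m(\theta)^T\theta'\ge m(\theta)^T\theta,\qquad \min_{i\in C}w_i'\le\min_{i\in C}w_i^+\ \text{ for every circuit }C. \tag{7}$$

Our formula is

$$\alpha^\circ(z)=\min\left\{\frac{A(Z\theta)}{z^T\theta}:\ \theta\text{ a balanced cut},\ z^T\theta>0\right\}. \tag{8}$$

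Each ratio is half the total height of the redundant points above a hyperplane, divided by the height of $z$. Lemma 3 of the Appendix shows that $\alpha^\circ(z)\le(n-k)/2$ and that

$$A(Z\theta)\ge\alpha^\circ(z)\,z^T\theta\quad\text{for every balanced }\theta. \tag{9}$$

**Theorem 2.** *(a) If $\theta$ is rigid and $z^T\theta>0$, then $\overline\alpha(z)\le A(Z\theta)/z^T\theta$ for every true parameter.*

*(b) There is a finite $\gamma_0=\gamma_0(X,Z,z)$ such that $\underline\alpha(z)\ge\alpha^\circ(z)$ whenever $\gamma\ge\gamma_0$.*

*Consequently, suppose that the minimum in (8) is attained at a rigid cut. Then the moments of $\hat\phi(z)$ of order above $\alpha^\circ(z)$ are infinite for every true parameter, and for $\gamma\ge\gamma_0$ the tail index is exactly $\alpha^\circ(z)$.*

The proof is in Appendix A.3.

It is natural to hope that bias correction removes these tails. Under the log link, the four corrected estimators that Simas et al. (2010) derive by Taylor expansion have the form

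$$\tilde\phi(z)=\hat\phi(z)\{1-z^T\hat B-\tfrac12z^T\hat Vz\}.$$

Here $\hat B$ is an estimate of the bias of $\hat\theta$, and $\hat V$ is the $\theta$ block of the inverse Fisher information at $\hat\zeta$.

**Corollary 1.** *Let $\hat B$ be any random vector and let $\theta$ be rigid. Among any three distinct collinear points $z$ with $z^T\theta>0$, at least one has $E|\tilde\phi(z)|^r=\infty$ for all $r>A(Z\theta)/z^T\theta$.*

The proof is in Appendix A.4.

## 5 Some special cases

### 5.1 The linear beta regression model

Let $h=1$, so that the precision is constant. Condition (E) holds because $n>k$.

**Proposition 2.** *For every $X$ and every true parameter, $\underline\alpha=\overline\alpha$. The tail index is $(n-k)/2$ if $\gamma\ge1/2$. For a single beta sample with shapes $p,q$, it is $\min\{(n-1)/2,\,np,\,nq\}$.*

*Proof.* Write $[\cdot]_c$ for coordinatewise truncation to $[-c,c]$. If $\theta'\le0$, then $(\tau,\zeta')$ is always a configuration. If $\theta'>0$, it is one exactly when $[\eta']_{\theta'}=[\tau]_{\theta'}$. In both cases $(u_i')^+=(\theta'-|\tau_i|)^+$, so (5) is automatic when $\theta'\le\theta$.

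Take a stable configuration, scaled so that $\theta=1$. Consider the configuration $([\eta]_{1+\epsilon},\beta,1+\epsilon)$. Since $[\eta]_1=[\tau]_1$, its rivals with $\theta'\le1$ are rivals of the original one. They therefore satisfy $L(\zeta')\le L(\beta,1)<L(\beta,1+\epsilon)$. So the new configuration is admitted in $\overline\alpha$. As $\epsilon\downarrow0$, its cost tends to a limit not exceeding $J(\tau,\zeta)$. Together with Theorem 1, this gives $\underline\alpha=\overline\alpha$.

The value $\theta=1$ is rigid, so the second claim follows from (6) and Theorem 2(a).

For a single sample and $\theta=1$, all coordinates of $[\tau]_1$ equal some $r\in[-1,1]$. The cost is at least $npr^-+nqr^++(n-1)(1-|r|)/2$, which is smallest at one of $r=0,\pm1$. The three configurations $\tau_i=\eta_i=r$ attain these values. They are stable, because their rivals have $\theta'\le1$, and for $r=\pm1$ also $|\eta_i'|\ge\theta'$. ∎

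The last formula shows that a condition on $\gamma$ cannot be dropped from Theorem 2(b).

### 5.2 The model with one dispersion covariate

Let $z_i=(1,v_i)^T$ and $z=(1,v)^T$. Define $e_-<e_+$ by

$$\sum_i\rho(v_i-e_-)=0,\qquad\sum_i\rho(e_+-v_i)=0 .$$

These are the expectiles of orders $1/3$ and $2/3$ of the covariate (Newey and Powell, 1987). Let $c_-$ be the largest design value below $e_-$, and $c_+$ the smallest above $e_+$. Let $D_+$ and $D_-$ be the redundant sets for scans by decreasing and increasing $v_i$, respectively. Put

$$A_+(c)=\frac12\sum_{i\in D_+}(v_i-c)^+,\qquad A_-(c)=\frac12\sum_{i\in D_-}(c-v_i)^+ .$$

We assume that

1. neither $e_-$ nor $e_+$ is a design value;
2. the sets $\{i:v_i\le c_-\}$ and $\{i:v_i\ge c_+\}$ are dependent;
3. $D_+$ contains an observation at $c_-$, and $D_-$ contains one at $c_+$.

If any $k$ rows of $X$ are independent, the third assumption follows from the second.

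**Proposition 3.** *Under these assumptions (E) holds, every balanced cut is rigid, and*

$$\alpha^\circ(z)=\min\left\{\min_{c\le c_-,\ c<v}\frac{A_+(c)}{v-c},\ \ \min_{c\ge c_+,\ c>v}\frac{A_-(c)}{c-v}\right\}, \tag{10}$$

*where $c$ runs over design values. Let $d$ be the smallest design value above $e_-$. Then (10) is the tail index provided that $\gamma\ge1/2$, that*

$$(2\gamma-1)(v_i-e_-)\ge(e_--c_-)\,\nu\{l:v_l>e_-\}\quad\text{whenever }v_i>d, \tag{11}$$

*and that the same condition holds for the reflected covariate $-v$.*

The proof is in Appendix A.5.

### 5.3 The model with replicated dispersion covariates

Let $h\ge2$. We regard the $z_i$ as points of an affine space of dimension $h-1$, and each $\theta$ as an affine function on it. Call $Z$ *nondegenerate* if, for each balanced cut, $m(\theta)$ is an interior point of the convex hull of $\{z_i:w_i\ge0\}$.

This holds for almost all positions of the distinct design points. By Carathéodory's theorem, it can fail only if some $m(\theta)$ lies in the affine hull of $h-1$ of them. For each choice of the weights and of these points, that requires a determinant to vanish. The determinant is a nonzero polynomial in the positions, because every other design point has positive weight.

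**Proposition 4.** *Suppose that $\{l:z_l=z_i\}$ is dependent for each $i$, as happens when every run is duplicated. Then (E) holds. If $Z$ is nondegenerate, every balanced cut is rigid, so (8) is the tail index for $\gamma\ge\gamma_0$.*

*Proof.* If $\{i:w_i>0\}$ is independent, it is empty. This gives (E). Now let $\theta$ be a balanced cut. There is a circuit at each design point, so (7) implies $w_i'\le w_i^+$ for all $i$. The function $\theta'-\theta$ is then nonpositive on the convex hull of $\{z_i:w_i\ge0\}$ and nonnegative at an interior point. Hence it is zero. ∎

### 5.4 The model with random dispersion covariates

Let $z_1,z_2,\dots$ be independent draws from a law $F$ on the affine space above. Assume that $F$ has a density which is positive on a compact convex set with nonempty interior, and zero elsewhere. Define

$$\kappa_F=\inf\Big\{F(a>0):\ a\ne0\text{ affine},\ \int\rho(-a)\,dF\le0\Big\}.$$

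This number is positive by compactness and lower semicontinuity. For one uniform covariate it is $\sqrt2-1$. For each $n$, let $X$ be any matrix in which every $k$ rows are independent, and assume $\limsup k/n<\kappa_F$. Tail probabilities are conditional on the design.

**Proposition 5.** *Almost surely, for all large $n$, condition (E) holds and every balanced cut is rigid. Thus (8) is the exact tail index for $\gamma\ge\gamma_0$. Moreover, uniformly in $z$ and in the true parameters with $\gamma\ge1/2$,*

$$\{1-o(1)\}\,\alpha^\circ(z)\le\underline\alpha(z)\le\overline\alpha(z)\le\alpha^\circ(z).$$

The proof is in Appendix A.6.

## 6 Numerical results

Take $v_i=i$ and let the mean predictor be a polynomial of degree $k-1$ in $v$. Let $M$ be the number of design values above $e_-$. Proposition 3 applies if $e_-$ is not an integer and $k<n-M$.

At $v=n$, each ratio $(v_i-c)^+/(n-c)$ is nonincreasing in $c$. The minimum in (10) is therefore attained at $c_-=n-M$, and

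$$\alpha^\circ(z_n)=\frac{(M-k)(M-k+1)}{4M}.$$

Condition (11) holds if $\gamma\ge(M-k+1)/2$. Table 1 evaluates the formula.

**Table 1.** Values of $\alpha^\circ(z_n)$, with $(n-k)/2$ in parentheses.

| $n$ | $e_-$ | $M$ | $k=2$ | $k=3$ | $k=6$ |
|---|---|---|---|---|---|
| 10 | 4.64 | 6 | 0.83 (4) | 0.50 (3.5) | no MLE |
| 20 | 8.79 | 12 | 2.29 (9) | 1.88 (8.5) | 0.88 (7) |
| 40 | 17.07 | 23 | 5.02 (19) | 4.57 (18.5) | 3.33 (17) |
| 60 | 25.35 | 35 | 8.01 (29) | 7.54 (28.5) | 6.21 (27) |

For every true parameter, an entry below $2$ means infinite MSE and an entry below $1$ means infinite bias. For $n=10$ and $k=6$, Proposition 1(a) applies with $w_i=i-4$, although both model matrices have full rank and $k+h<n$.

## 7 Application to real data

Simas et al. (2010) fit the gasoline yield data of Prater (1956), with $n=32$. The mean predictor has one level for each of ten crude oils and a slope in temperature, so $k=11$. Temperature is also the dispersion covariate. The design is given in Table 2.

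**Table 2.** Temperatures by crude oil.

| Crude | Temperatures | Crude | Temperatures |
|---|---|---|---|
| 1 | 205, 275, 345, 407 | 6 | 267, 360, 402 |
| 2 | 218, 273, 347 | 7 | 235, 275, 358, 416 |
| 3 | 212, 272, 340 | 8 | 285, 365, 444 |
| 4 | 235, 300, 365, 410 | 9 | 351, 424 |
| 5 | 307, 367, 395 | 10 | 365, 379, 428 |

We find $e_-=310.8$ and $e_+=16512/47\approx351.32$, so $c_-=307$ and $c_+=358$. In a scan, the nonredundant observations are the first one of each crude and the first one that repeats a crude. The redundant temperatures therefore begin as follows:

- decreasing scan: $367,365,365,365,360,358,351,345,307$;
- increasing scan: $273,275,275,300,340,345,347,358$.

The assumptions of Proposition 3 hold, with $A_+(307)=210$ and $A_-(358)=175.5$. Also, $A_+(c)\ge210+4(307-c)$ for $c\le307$, and $A_-(c)\ge175.5+3.5(c-358)$ for $c\ge358$. Hence (10) gives

$$\min\{\alpha^\circ(z),3.5\}=\min\left\{\frac{210}{(v-307)^+},\ \frac{175.5}{(358-v)^+},\ 3.5\right\}.$$

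Table 3 lists all the runs for which this is below $2$.

**Table 3.** Runs with $\alpha^\circ<2$.

| Temperature | 205 | 212 | 218 | 235 (two runs) | 267 | 416 | 424 | 428 | 444 |
|---|---|---|---|---|---|---|---|---|---|
| $\alpha^\circ$ | 1.15 | 1.20 | 1.25 | 1.43 | 1.93 | 1.93 | 1.79 | 1.74 | 1.53 |

These ten fitted precisions have infinite MSE for every true parameter. Applying Corollary 1 to each end of the temperature range shows that at least five of their corrected versions also have infinite MSE.

Condition (11) and its reflection hold when $\gamma\ge6$. At the estimates reported by Simas et al. (2010), the smallest shape parameter is about $6.5$. At that parameter value, Table 3 gives the exact tail indices, all 32 biases are finite, and the other 22 MSEs are finite.

Suppose now that a quadratic term in temperature is added to the mean predictor. The assumptions of Proposition 3 still hold. The run at $273$ is no longer redundant in the increasing scan, so $A_-(358)=133$. The fitted precisions at $205$, $212$ and $218$ then have infinite bias, for every true parameter.

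## 8 Conclusions

We showed that, under (E), the biases of the estimated coefficients always exist, whereas those of the fitted precisions need not. The number of finite moments is governed by the geometric formula (8). It can be small in designs of ordinary size, and the analytical correction does not in general restore the missing moments. This does not discredit the Cox–Snell expansion as a description of the centre of the distribution. It does mean that a simulated MSE may diverge as the number of replications grows. Comparisons on the logarithmic scale do not have this defect.

Some cases remain open. Outside the cases of Section 5, ties may separate the two bounds of Theorem 1. We have not decided whether the moment of order exactly $\alpha$ is finite. Nonlinear predictors, other links and nonglobal roots of the score equations are not covered.

## Appendix

### A.1 Proof of Lemma 1

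Drop the index $i$. Let $G(x)=x\log x-x-\log\Gamma(x)$ and $b(r)=\log(1+e^r)$. The log-density of $t$ is

$$G(\mu\phi)+G((1-\mu)\phi)-G(\phi)-\Delta,\qquad\Delta=\phi\{b(t)-b(\eta)-b'(\eta)(t-\eta)\}.$$

The function $G(x)-\rho(\log x)$ is bounded, by Stirling's formula at infinity and by $\Gamma(x)\sim1/x$ at zero. The logarithms of the larger and smaller shape parameters are within $\log2$ of $w$ and $w-|\eta|$, respectively. So the three $G$ terms sum to $\rho(w-|\eta|)+O(1)$.

Next, $\Delta=e^w\int_{[t,\eta]}|t-r|\,b''(r)\,dr$, where $e^{-|r|}/4\le b''(r)\le e^{-|r|}$. This gives the upper bound in (1). For the lower bound, restrict the integral to a subinterval of length $\min(1,|t-\eta|)$ containing the point of $[t,\eta]$ nearest to $0$. ∎

### A.2 Proof of Theorem 1

**Lemma 2.** *Consider a sequence of samples and of numbers $s\to\infty$ such that $R=O(s)$ and $(t,\hat\zeta)/s\to(\tau,\zeta)$. Call $\zeta'$ attainable if $(\tau,\zeta')$ is a configuration and*

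$$|\lambda_C^Tt|\le\exp\{-\tfrac s2\min_Cu_i'+o(s)\}\quad\text{for each circuit with }\min_Cu_i'>0. \tag{12}$$

*Then $\zeta$ is attainable and maximizes $L$ among the attainable vectors. In particular, $(\tau,\zeta)$ is stable.*

*Proof.* By (1) and (4), $|t_i-\hat\eta_i|\le e^{-su_i/2+o(s)}$ whenever $u_i>0$. With (2), this shows that $\zeta$ is attainable.

Let $\zeta'$ be attainable. Let $B'$ be the set of indices with $u_i'>0$ that are not in $D(u')$. This set is independent, and $t_i-s\eta_i'=o(s)$ on it. Hence there is $\beta_s=s\beta'+o(s)$ with $x_i^T\beta_s=t_i$ for all $i\in B'$.

Any other $i$ with $u_i'>0$ forms a circuit $C$ with some earlier elements of $B'$. For this circuit, $\min_Cu'=u_i'$ and $\lambda_C^Tt=\lambda_{C,i}(t_i-x_i^T\beta_s)$. By (12), $|t_i-x_i^T\beta_s|\le e^{-su_i'/2+o(s)}$.

Fix $\epsilon>0$ and put $\zeta_s=(\beta_s,s(\theta'-\epsilon\iota))$. Then $u_i(t,\zeta_s)=s(u_i'-\epsilon)+o(s)$, and all residuals are $O(s)$. By (1), every $\Delta_i(t,\zeta_s)$ tends to zero. Lemma 1 now gives

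$$sL(\zeta')-sn\epsilon-o(s)\le\ell(\zeta_s)\le\ell(\hat\zeta)\le sL(\zeta)+o(s).$$

Hence $L(\zeta')\le L(\zeta)$. Finally, every rival is attainable, by (5) and the attainability of $\zeta$. ∎

*Upper bound.* Fix $a<\underline\alpha(z)$. Choose $M_0$ such that $P(R>M_0s)\le e^{-as}$ for large $s$. On the event $\mathcal E_s=\{R\le M_0s,\ z^T\hat\theta\ge s\}$, inequality (4) confines $(t,\hat\zeta)/s$ to a fixed compact subset of $\{z^T\theta\ge1\}$. It suffices to give each point $(\tau,\zeta)$ of this set a neighbourhood $U$ such that

$$P\{\mathcal E_s,\ (t,\hat\zeta)/s\in U\}\le e^{-as}\quad\text{for large }s. \tag{13}$$

If the point is not a stable configuration, Lemma 2 shows that the event in (13) is empty for some $U$ and all large $s$.

Otherwise $J(\tau,\zeta)>a$. Choose $U$ so that the coordinates of $\tau$ and $u$ vary on it by less than a small $\epsilon$. On the event in (13), inequalities (1) and (4) give $|t_i-\hat\eta_i|\le e^{-s(u_i/2-\epsilon)}$ for large $s$, whenever $u_i>0$.

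Each $i\in D(u)$ with $u_i>0$ is the last index of a circuit in the scan. By (2), given the earlier coordinates, $t_i$ lies in an interval of length at most $Ke^{-s(u_i/2-\epsilon)}$. Every other coordinate lies in an interval of length $2\epsilon s$. The density is at most $Ke^{-s\{\Lambda(\tau)-K\epsilon\}}$. So the probability is at most $Ks^ne^{-s\{J(\tau,\zeta)-K\epsilon\}}$, which gives (13) for small $\epsilon$.

*Lower bound.* Fix any configuration $(\tau,\zeta)$. Consider the samples

$$t_i=s\tau_i+x_i^T\omega+\mathbf 1\{i\in D(u)\}\,e^{-su_i^+/2}\xi_i,\qquad\omega\in[0,1]^k,\quad\xi\in[0,1]^{D(u)}.$$

This affine map has Jacobian equal to a nonzero constant times $e^{-sA(u)}$. On its image the density is at least $e^{-s\Lambda(\tau)}/K$.

The last index $i$ of any circuit $C$ is redundant and has $u_i^+=\min_Cu^+$. By varying $\xi_i$ alone, we see that

$$|\lambda_C^Tt|\ge\epsilon_0\exp(-\tfrac s2\min_Cu_i^+) \tag{14}$$

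fails on a part of the cube of volume at most $K\epsilon_0$. Fix $\epsilon_0$ small, and let $\Omega_s$ be the set of these samples that satisfy (14) for all circuits. Then

$$P(\Omega_s)\ge e^{-sJ(\tau,\zeta)}/K. \tag{15}$$

Uniformly on $\Omega_s$, we have $R=O(s)$ and $t/s\to\tau$. By (4), $\hat\zeta/s$ is bounded there.

Let $\zeta'$ be a limit of $\hat\zeta/s$ along samples in $\Omega_s$. By Lemma 2 it is attainable, and comparing (12) with (14) shows that it is a rival of $(\tau,\zeta)$. The vector $\zeta$ is also attainable. Indeed, if $\min_Cu>0$, then $\lambda_C^T\tau=\lambda_C^TX\beta=0$, so only the terms in $\xi$ contribute to $\lambda_C^Tt$. Lemma 2 therefore gives the following statement.

**(R)** Every limit $\zeta'$ of $\hat\zeta/s$ on $\Omega_s$ is a rival with $L(\zeta')\ge L(\zeta)$.

Suppose that the configuration is admitted in $\overline\alpha(z)$. Then, for each $\epsilon>0$, we have $z^T\hat\theta>(1-\epsilon)s$ on $\Omega_s$ for large $s$. The lower bound follows from (15). ∎

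### A.3 Proof of Theorem 2

**Lemma 3.** *Let $I_+,I_0,I_-$ partition the observations. Suppose that*

$$g=\frac12\sum_{I_+}z_i+\sum_{I_0\cup I_-}z_i$$

*lies in the cone generated by $\{z_i:i\in I_+\cup I_0\}$. Let $Q$ be the set of $\theta$ with $w_i\ge0$ on $I_+$, $w_i=0$ on $I_0$ and $w_i\le0$ on $I_-$. Then $A(Z\theta)\ge\alpha^\circ(z)z^T\theta$ on $Q$. In particular, (9) holds and $\alpha^\circ(z)\le(n-k)/2$.*

*Proof.* For $\theta\in Q$, the vector $\sum_i\sigma_iz_i-g$ is a nonnegative combination of points $z_i$ with $w_i=0$. Since all first coordinates equal $1$, it follows that $\theta$ is balanced.

The polyhedral cone $Q$ is pointed because $Z$ has full rank, and its extreme rays are cuts. So each element of $Q$ is a sum of balanced cuts in $Q$. Any balanced vector belongs to a cone of this kind, namely the one defined by its own signs. Taking the vector $\iota$ shows that the set in (8) is nonempty.

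On $Q$, formula (3) expresses $A(Z\theta)$ as a minimum of linear functions, so it is superadditive. The inequality holds for balanced cuts by definition, and hence for their sums. At $\theta=\iota$ it reads $\alpha^\circ(z)\le(n-k)/2$. ∎

*Proof of (a).* Scale $\theta$ so that $z^T\theta=1$, and take $\tau=0$, $\beta=0$. This is a configuration of cost $A(Z\theta)$. A rival has $u'=w'$, so it satisfies the circuit inequalities in (7). With the weights $\sigma_i$ of $\theta$,

$$L(\zeta')\le L_0(\theta')\le\sum_i\sigma_iw_i',\qquad L(0,\theta)=\sum_i\sigma_iw_i .$$

Thus $L(\zeta')\ge L(0,\theta)$ implies all of (7), and hence $\theta'=\theta$. The configuration is therefore admitted in $\overline\alpha(z)$.

*Proof of (b).* Let $(\tau,\zeta)$ be stable, and put

$$I_+=\{i:w_i>|\eta_i|\},\qquad I_0=\{i:0\le w_i\le|\eta_i|\},\qquad I_-=\{i:w_i<0\}.$$

For each $i$, either $u_i\le0$ or $\eta_i=\tau_i$. Hence

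$$w_i\le|\tau_i|\quad\text{for }i\in I_0. \tag{16}$$

Suppose that $z_i^T\delta\le0$ on $I_+\cup I_0$. For small $\epsilon>0$, replacing $\theta$ by $\theta+\epsilon\delta$ increases no $u_i^+$, so it gives a rival. It changes $L$ by exactly $\epsilon g^T\delta$. Stability therefore gives

$$g^T\delta\le0\quad\text{whenever }z_i^T\delta\le0\text{ on }I_+\cup I_0. \tag{17}$$

By Farkas' lemma, the partition satisfies the hypothesis of Lemma 3.

The distance from a point to a nonempty polyhedron is at most a constant times the largest violation of its defining constraints (Hoffman, 1952). By (16), $\theta$ is thus within $K\|\tau\|_1$ of $Q$. Since $A$ is Lipschitz and there are finitely many partitions,

$$A(Z\theta)\ge\alpha^\circ(z)z^T\theta-K_1\|\tau\|_1,$$

where $K_1$ depends only on $X$, $Z$ and $z$. By (6), we may take $\gamma_0=K_1+1/2$. ∎

### A.4 Proof of Corollary 1

The information for $w_i$ in an observation with shapes $p,q$ is

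$$p^2\psi'(p)+q^2\psi'(q)-(p+q)^2\psi'(p+q),$$

where $\psi'$ is the trigamma function. This is less than $2$, because $x<x^2\psi'(x)<x+1$. A diagonal block of the inverse of a positive definite matrix dominates the inverse of the corresponding block. Hence $\hat V\succeq\frac12(Z^TZ)^{-1}$.

On the given line, the factor $1-z^T\hat B-\frac12z^T\hat Vz$ is thus a quadratic whose leading coefficient is bounded away from zero. Taking its second divided difference shows that, for every sample, its absolute value is at least $1/K$ at one of the three points.

Take $\Omega_s$ for the configuration $(0,0,\theta)$. By (R) and the proof of Theorem 2(a), $\hat\theta/s\to\theta$ uniformly on $\Omega_s$. For one of the three points and arbitrarily large $s$, the bound $1/K$ holds with conditional probability at least $1/3$ given $\Omega_s$. For these $s$, inequality (15) gives

$$E|\tilde\phi(z)|^r\ge\exp[s\{rz^T\theta-A(Z\theta)\}-o(s)].$$

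The right side is unbounded when $r>A(Z\theta)/z^T\theta$. ∎

### A.5 Proof of Proposition 3

Regard $w$ as an affine function of the covariate. If $\theta\ne0$ and $L_0(\theta)\ge0$, then $w$ is a positive multiple of $1$, of $v-c$ with $c\le e_-$, or of $c-v$ with $c\ge e_+$. Assumption 2 then gives (E).

Since $\rho(r)\le\sigma r$ for $\sigma\in[1/2,1]$, the covariate value $\bar v$ of any centroid $m(\theta)$ lies in $[e_-,e_+]$. So the functions $1$, $v-c$ with $c\le c_-$, and $c-v$ with $c\ge c_+$ are balanced. Conversely, a balanced vector has $L_0(\theta)=m(\theta)^T\theta\sum_i\sigma_i\ge0$. This identifies the balanced cuts and proves (10).

For rigidity, it suffices by symmetry to take $w=v-c$ with $c\le c_-$. Let $w'$ satisfy (7). If $w'$ were nonincreasing, a circuit in $\{i:v_i\le c_-\}$ would give $w'(\bar v)\le w(c_-)<w(\bar v)$, contrary to (7). So $w'$ is increasing.

By assumptions 3 and 2, there are circuits whose smallest covariate values are $c_-$ and some $b\ge c_+$. They give $w'\le w$ at $c_-$ and at $b$. Since $c_-<\bar v<b$ and $w'(\bar v)\ge w(\bar v)$, we get $w'=w$.

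It remains to prove $J\ge\alpha^\circ(z)z^T\theta$ for stable configurations with $\theta\neq0$. These have $L_0(\theta)\ge0$, because $0$ is a rival. If $\theta$ is balanced, the inequality follows from (6) and (9). Otherwise, by symmetry and scaling, we may assume $w=v-c$ with $c_-<c\le e_-$.

In the notation of A.3, $I_+\cup I_0=\{i:v_i\ge d\}$. So (17) applies to the function $\delta=d-v$. If $I_0$ contained no index with $v_i>d$, the definition of $e_-$ would give

$$g^T\delta=\sum_i\sigma_i(d-v_i)=(d-e_-)\sum_i\sigma_i>0,$$

contrary to (17). So there is such an index, and (16) gives $|\tau_i|\ge v_i-e_-$. By (6), (11) and (9),

$$J\ge A_+(e_-)+\tfrac12(e_--c_-)\,\nu\{l:v_l>e_-\}=A_+(c_-)\ge\alpha^\circ(z)(v-c_-)\ge\alpha^\circ(z)(v-c).\qquad∎$$

### A.6 Proof of Proposition 5

Almost surely, $Z$ is nondegenerate for every $n\ge h$ and the empirical laws converge weakly to $F$. Fix such a sequence. The design points become dense in the support of $F$. We pass to subsequences freely and use three facts.

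First, every centroid $m(\theta)$ is a convex combination of the design points and their mean, with weight at least $1/2$ on the mean. For large $n$, all centroids therefore lie in a fixed compact subset of the interior of the support.

Second, let $m$ be a limit of centroids. Since $\sum_i\rho(-a(z_i))\le-\sum_i\sigma_ia(z_i)$, the definition of $\kappa_F$ gives

$$F(a>0)\ge\kappa_F\quad\text{for every affine }a\ne0\text{ with }a(m)\ge0. \tag{18}$$

Third, suppose that affine functions $a_n\to a$ are positive at no more than $k+o(n)$ design points. Weak convergence gives

$$F(a>0)\le\limsup k/n<\kappa_F. \tag{19}$$

*Condition (E).* We claim that there is $r_0>0$ such that, for large $n$,

$$\#\{i:w_i>r_0\}\ge k+r_0n\quad\text{whenever }\|\theta\|=1,\ L_0(\theta)\ge0. \tag{20}$$

Otherwise there are violations with $r_0\to0$ and $n\to\infty$. A limit of $\theta-r_0\iota$ satisfies (19). It also satisfies (18), because $m(\theta)^T\theta\ge0$. This contradiction proves (20), and (E) follows.

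*Rigidity.* Suppose that, for infinitely many $n$, a balanced cut $\theta$ admits a solution $\theta'\ne\theta$ of (7). Put $\delta=\theta'-\theta$. Nondegeneracy gives $m(\theta)^T\theta>0$, so $\theta'\ne0$. It also gives an index $j$ with $w_j\ge0$ and $z_j^T\delta>0$.

Let $m(\theta)\to m$ and $z_j\to z_\infty$. Let the unit vectors in the directions $\theta,\theta',\delta$ tend to $a,a',b$. All three limits are nonnegative at $m$, and $a,b$ are nonnegative at $z_\infty$.

Call $l$ *exceptional* if $w_l'>w_l^+$. The index $j$ is exceptional. Any $k+1$ observations form a circuit, so (7) implies that, for exceptional $l$, at most $k$ observations have $w_i'\ge w_l'$.

Exceptional points cannot accumulate at $m$. If they did, a normalized limit of the nonzero functions $\theta'-w_l'\iota$ would vanish at $m$ and satisfy both (18) and (19). So, for large $n$, some open ball $U$ about $m$ inside the support contains no exceptional point.

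Points with $w_i>0$ and $z_i^T\delta>0$ are exceptional, as are points with $w_i<0<w_i'$. By density of the design,

$$U\cap\{a>0,\ b>0\}=U\cap\{-a>0,\ a'>0\}=\emptyset .$$

Two nonzero affine functions that are nonnegative at $m$, and never both positive on $U$, must vanish at $m$ and be negative multiples of each other. The first empty set thus gives $a(m)=0$ and $b=-a$. The second then gives $a'=a$.

It follows that $a'(z_\infty)=0$. Hence $(\theta'-w_j'\iota)/\|\theta'\|\to a'$, so $a'$ satisfies (19). This contradicts (18).

*The case $\gamma\ge1/2$.* Fix $\epsilon>0$. Take a stable configuration with $z^T\theta>0$, scaled so that $\|\theta\|=1$. It has $L_0(\theta)\ge0$, so (3) and (20) give $A(Z\theta)\ge r_0^2n/2$.

The function $\theta_\epsilon=\theta+\epsilon\iota$ has $L_0(\theta_\epsilon)\ge n\epsilon/2$. It is therefore at least $\epsilon/2$ at its own centroid, and positive on a ball of fixed radius about that centroid inside the support. For large $n$, the design points in any such ball contain its centre in their convex hull. So $\theta_\epsilon$ is balanced. By (9) and (6),

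$$\alpha^\circ(z)z^T\theta\le A(Z\theta_\epsilon)\le A(Z\theta)+n\epsilon/2\le(1+\epsilon/r_0^2)\,J(\tau,\zeta).$$

This proves the first inequality of the proposition. The other two follow from Theorems 1 and 2(a). ∎
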